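\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Orderings and Transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Northwestern kernel of Cuturi (2012) compares two histograms through the tables that the Northwestern corner rule produces under a set $R$ of orderings of their $d$ bins. We determine how closely these tables can approach the optimal transportation cost. For every ground metric, the worst ratio between the cheapest of all $d!^2$ tables and the optimum equals, up to an absolute constant factor, the largest ratio $\Lambda$ of minimum spanning tree length to diameter over subsets of bins. The lower bound is $\Lambda/4$, and the constant $1/4$ is best possible. On a grid of fixed dimension, using all orderings therefore gains only a constant factor over using one. On binary histograms, where the full family contains an optimal table, we show that every set $R$ still loses a factor $\Omega(\Lambda/\log(2|R|))$. We find the trade-off between this loss and $\log|R|$ up to constants for total variation, and up to a logarithmic factor for grids.
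\end{abstract}

\maketitle

\section{Introduction}
Four bicycle stations stand at equal distances from one another. They hold $r=[6,3,3,3]$ bicycles in the evening and should hold $c=[3,4,4,4]$ by morning. The only optimal plan, on the left below, moves three bicycles. A clerk who fills in the table from its top left corner, always entering the largest number still allowed, obtains the staircase on the right and moves six:
$$
\begin{bmatrix}3&1&1&1\\0&3&0&0\\0&0&3&0\\0&0&0&3\end{bmatrix},
\qquad\qquad
\begin{bmatrix}3&3&0&0\\0&1&2&0\\0&0&2&1\\0&0&0&3\end{bmatrix}.
$$
The clerk is applying the \emph{Northwestern corner rule}, whose outcome depends on how rows and columns are listed. Listing the stations as $2,1,3,4$ lowers the count to four. No listing reaches three, because a row with four positive entries in a staircase has two of them alone in their columns. How large can this loss become with $d$ stations, and how does it depend on the distances between them?

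In machine learning, this question arises from the work of~\citet{cuturi}. For a cost matrix $M$ whose entrywise exponential $[e^{-m_{ij}}]$ is positive definite, Cuturi showed that summing $e^{-\langle X,M\rangle}$ over all integral tables $X$ with margins $r$ and $c$ gives a positive definite kernel. To obtain a tractable kernel he kept only the Northwestern tables generated by a set $R$ of orderings. This \emph{Northwestern kernel} is positive definite for every $R$ and takes $O(d|R|^2)$ operations to evaluate. The choice of a good $R$, possibly tuned with data, was left for future research. The same tables have since reappeared as sliced transport plans, for which one searches over increasingly rich families of orderings~\citep{mahey,chapel}.

There are two ways in which this approach could fall short of the transportation distance. The full family of Northwestern tables may contain no good plan, as in the example above. Or it may contain one that no set $R$ of moderate size is sure to produce.

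We quantify both obstacles. Section~\ref{sec:back} gives definitions and reviews earlier work. In Section~\ref{sec:full} we determine the worst-case loss of the full family, for every ground metric, up to an absolute constant factor. It is $d/4+O(1)$ for total variation and of order $\sqrt d$ for square images with $d$ pixels. In Section~\ref{sec:bin} we turn to binary histograms, on which the full family loses nothing. We prove that a set $R$ of polynomial size recovers at most a factor $O(\log d)$ of the loss found in Section~\ref{sec:full}, and that in both examples a constant loss requires exponentially many orderings.

\section{Background}\label{sec:back}
\subsection{Transportation Costs}
Throughout, $M=[m_{ij}]$ is a metric on $d\geq 2$ bins, $\be_i$ is the $i$-th unit vector and logarithms are natural. A histogram is a vector of $d$ nonnegative integers, and it is binary if its entries are $0$ or $1$. For nonnegative vectors $r,c$ of equal sum, a plan is a nonnegative matrix $X$ with row sums $r$ and column sums $c$, and $d_M(r,c)$ is the least value of $\langle X,M\rangle$ over all plans.

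We use two standard facts. First, some optimal plan is supported on a forest, and this plan is integral when $r$ and $c$ are. Second, by Kantorovich--Rubinstein duality~\citep{villani}, $\norm{z}=d_M(z^+,z^-)$ is a norm on vectors of zero sum, and $d_M(r,c)=\norm{r-c}$. For a vector $z$ and a set of bins $S$ we write $z(S)=\sum_{i\in S}z_i$.

Our two running examples are the \emph{uniform metric}, $m_{ij}=1$ for $i\neq j$, for which $d_M$ is the total variation distance, and the \emph{grid} $\{1,\dots,n\}^p$ with the $\ell_1$ metric, for which $d=n^p$. In both cases $[e^{-\beta m_{ij}}]$ is positive definite for all $\beta>0$.

\subsection{The Northwestern Kernel and its Gap}
For a histogram $r$ of mass $N$ and an ordering $\sigma$ in the symmetric group $S_d$, let $\rho_\sigma$ be the word of length $N$ made of $r_{\sigma(1)}$ copies of $\sigma(1)$, then $r_{\sigma(2)}$ copies of $\sigma(2)$, and so on. Define $\gamma_{\sigma'}$ from $c$ and $\sigma'$ in the same way. With rows listed by $\sigma$ and columns by $\sigma'$, the Northwestern corner rule matches these two words position by position~\citep[Lemma 1]{cuturi}. Its cost is thus
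$$
\cost_{\sigma\sigma'}(r,c)=\sum_{u=1}^N m_{\rho_\sigma(u)\,\gamma_{\sigma'}(u)} .
$$
For a nonempty $R\subseteq S_d$, the Northwestern kernel and the cost of its best table are
$$
\Ncal_R(r,c)=\sum_{\sigma,\sigma'\in R}e^{-\cost_{\sigma\sigma'}(r,c)},
\qquad
n_R(r,c)=\min_{\sigma,\sigma'\in R}\cost_{\sigma\sigma'}(r,c).
$$
We define the \emph{gap} of $R$ as
$$
\Gamma(M,R)=\sup_{r\neq c}\frac{n_R(r,c)}{d_M(r,c)}\;\geq 1,
$$
where $r,c$ range over histograms of equal mass. We write $\Gamma_{01}(M,R)$ for the same supremum over binary histograms.

The gap describes the kernel because
$$
n_R-2\log|R|\;\leq\;-\log\Ncal_R\;\leq\; n_R .
$$
Both $n_R$ and $d_M$ scale linearly with the histograms. Hence $\Gamma(M,R)$ is the least $D$ for which $\Ncal_R\geq a\,e^{-D d_M}$ holds on all pairs for some $a>0$. Giving positive weights to the terms of $\Ncal_R$ does not change this exponent. The same statement holds for $\Gamma_{01}$ on binary pairs if the inequality is required uniformly over the rescalings $\beta M$ of the cost.

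\subsection{Relationships with Earlier Work}
The corner rule is optimal for Monge costs~\citep{hoffman}, and~\citet{luo} bound its additive error by the distance from $M$ to a Monge matrix. Sliced plans order the bins by a linear function~\citep{mahey,tanguy} or a nonlinear one~\citep{chapel}. When that function is injective on the bins, the plan is a Northwestern table. \citet{mahey} show that the best such plan is optimal for uniform point clouds in sufficiently high dimension. If spanning trees are allowed in place of orderings, the best tree is always exact; see~\citet{bigot}. We know of no earlier determination of $\Gamma(M,S_d)$, or of the dependence of $\Gamma_{01}(M,R)$ on $|R|$.

The closest results concern a single ordering. By Lemma~\ref{lem:lock}, $\Gamma(M,\{\sigma\})$ is the distortion of the embedding into the line defined by $\sigma$. Lower bounds of the form ``size over diameter'' are standard for this quantity~\citep{badoiu}, and~\citet{dhamdhere} relate its average version to latency problems. The gap of a family can be much smaller, since the ordering may then depend on $r$ and $c$. On the $d$-cycle, every single ordering has distortion $\Omega(d)$~\citep{rabinovich}, whereas the gap of $S_d$ is bounded.

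Lower bounds for embedding $d_M$ into $L_1$~\citep{naor,gartland} are at most logarithmic in $d$. Indeed, random trees give for every $M$ an $\ell_1$ metric $\delta$ on histograms with $d_M\leq\delta\leq O(\log d)\,d_M$~\citep{charikar,frt}, and $e^{-\delta}$ is a positive definite kernel. The polynomial losses proved below are therefore due to the corner rule and are not forced by positive definiteness.

\subsection{Paths and Spanning Trees}\label{subsec:paths}
We view an ordering $\sigma$ as a path through the bins. Given $z$ of zero sum, the $t$-th \emph{step} of this path has \emph{length} $m_{\sigma(t)\sigma(t+1)}$ and \emph{load} $|z_{\sigma(1)}+\dots+z_{\sigma(t)}|$. Put
$$
P_\sigma(z)=\sum_{t=1}^{d-1}|z_{\sigma(1)}+\dots+z_{\sigma(t)}|\;m_{\sigma(t)\sigma(t+1)} .
$$
This is a norm in $z$, and $P_\sigma(\be_i-\be_j)$ is the distance from $i$ to $j$ along the path.

Every box in the grid has a \emph{snake} ordering. It takes unit steps and visits the slices on which the last coordinate is constant one after another. If the box has at most $\ell$ points on each side, two neighbors in the box are at most $2\ell^{p-1}$ steps apart. Any two of its bins $i,j$ are then at most $2\ell^{p-1}m_{ij}$ steps apart.

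Finally, let $\mst(S)$ be the length of a minimum spanning tree on the set of bins $S$, and define
$$
\Lambda(M)=\max_{|S|\geq2}\frac{\mst(S)}{\diam(S)}\;\in[1,d-1].
$$
We have $\Lambda=d-1$ for the uniform metric and $\Lambda\leq 3$ for the cycle. For the grid, taking all bins gives $\Lambda\geq (n^p-1)/(p(n-1))\geq d^{1-1/p}/p$.

\section{The Gap of the Full Family of Northwestern Tables}\label{sec:full}

\begin{theorem}\label{theo:main}
For every metric $M$,
$$
\tfrac14\,\Lambda(M)\;\leq\;\Gamma(M,S_d)\;\leq\;4000\,\Lambda(M).
$$
In particular $\Gamma(M,R)\geq\Lambda(M)/4$ for every $R$. The constant $1/4$ cannot be increased.
\end{theorem}

Adding a large common background to $r$ and $c$ leaves $d_M$ unchanged but forces the row and column orderings to agree. All the mass of $r-c$ must then travel along one path. For the lower bound we use a single source. The choice of the path becomes a minimum latency problem~\citep{blum}, which we make costly by taking as demands the cost shares of~\citet{bird}. For the upper bound we build nested clusters whose boundary traffic decreases geometrically. We then order the subclusters of each cluster so that the load stays comparable to that traffic. The lemmas are proved in the Appendix, and we have not optimized the constant $4000$.

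\begin{proof}
Write $\Lambda=\Lambda(M)$. By Lemma~\ref{lem:lock},
$$
\Gamma(M,S_d)=\sup_{z}\;\min_{\sigma\in S_d}\frac{P_\sigma(z)}{\norm z},
$$
where $z$ ranges over nonzero real vectors of zero sum.

\emph{Lower bound.} Let $S$ attain $\Lambda$, with $L=\mst(S)$ and $\Delta=\diam(S)$. Root a minimum spanning tree of $S$ at a bin $o$. For $v\in S\setminus\{o\}$, let $w_v$ be the length of the edge from $v$ to its parent. Take
$$
z=\sum_{v\in S\setminus\{o\}}w_v(\be_o-\be_v),\qquad\text{so that}\quad\norm z\leq L\Delta .
$$
Fix $\sigma$ and let $t_v$ be the distance from $o$ to $v$ along $\sigma$. Since $o$ is the only positive coordinate of $z$, we have $P_\sigma(z)=\sum_v w_vt_v$. The bins of $S$ with $t_v\leq s$ include $o$ and lie on a subpath of length at most $2s$, so they have a spanning tree of length at most $2s$. By Lemma~\ref{lem:bird}, their total weight is at most $2s$. Therefore
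\begin{equation}\label{eq:latency}
P_\sigma(z)=\int_0^\infty w(\{v:t_v>s\})\,ds\;\geq\int_0^{L/2}(L-2s)\,ds=\frac{L^2}{4}\geq\frac{\Lambda}{4}\norm z .
\end{equation}
Lemma~\ref{lem:sharp} shows that the constant is best possible.

\emph{Upper bound.} Fix $z\ne0$ and an optimal plan $X$ from $z^+$ to $z^-$. Define the \emph{traffic} of a set of bins, and a sequence of thresholds, by
$$
\phi(S)=\sum_{i\in S,\,j\notin S}(x_{ij}+x_{ji}),\qquad q_k=2^{-k}\max_i|z_i| .
$$
Lemma~\ref{lem:moat} gives partitions $\Pcal_0,\dots,\Pcal_K$ of the bins, each refining the next. The parts of $\Pcal_0$ are singletons, those of $\Pcal_k$ have traffic at most $q_k$, and those of $\Pcal_K$ have no traffic. Moreover
\begin{equation}\label{eq:moat}
\sum_{k=0}^K q_k\delta_k\leq4\norm z,\qquad\text{where }\delta_k=\sum_{S\in\Pcal_k}\diam(S).
\end{equation}

Let $k\geq1$ and $S\in\Pcal_k$. Call the parts of $\Pcal_{k-1}$ inside $S$ its \emph{children}. In each child $B$ choose a bin $v_B$, and place on it the value
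$$
b_B=\sum_{i\in B,\;j\in S\setminus B}(x_{ij}-x_{ji}).
$$
These values sum to zero. Since $z(B)$ is the same sum taken over all $j\notin B$,
\begin{equation}\label{eq:local}
|b_B|\leq\phi(B)\leq q_{k-1},\qquad\sum_B|z(B)-b_B|\leq\phi(S)\leq q_k .
\end{equation}
Let $E_{k,S}$ be the sum of $x_{ij}m_{ij}$ over pairs $i,j$ in different children of $S$. Moving both ends of each such pair to the chosen bins shows that
\begin{equation}\label{eq:normb}
\norm b\leq E_{k,S}+q_{k-1}\sum_B\diam(B).
\end{equation}
Set $E_k=\sum_{S\in\Pcal_k}E_{k,S}$. Each pair is counted for at most one $k$, so $\sum_kE_k\leq\norm z$.

Order the children of $S$ by applying Lemma~\ref{lem:route} to $b$ with $q=q_{k-1}$. By~\eqref{eq:local}, the partial sums of the $z(B)$ in this order have absolute value at most $3q_{k-1}+q_k=7q_k$. The bins $v_B$ have a spanning tree of length at most $\Lambda\diam(S)$, so the path through them has length at most
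\begin{equation}\label{eq:len}
60\Lambda\diam(S)+6\norm b/q_{k-1}.
\end{equation}
Now list the parts of $\Pcal_K$ in any order, and repeatedly replace each part by the ordered list of its children. This produces an ordering $\sigma$ of the bins.

A step of $\sigma$ between two parts of $\Pcal_K$ has load zero, because $z$ sums to zero on each of these parts. Any other step has a \emph{level}, the least $k$ such that both its ends lie in one part of $\Pcal_k$. The bins preceding a step of level $k$ consist of whole parts of $\Pcal_K$ and, for each $l\geq k$, an initial run of children of one part of $\Pcal_l$. The load of the step is thus at most $\sum_{l\geq k}7q_l\leq14q_k$.

A step of level $k$ joins two consecutive children $B,B'$, and its length is at most $m_{v_Bv_{B'}}+\diam(B)+\diam(B')$. By~\eqref{eq:normb} and~\eqref{eq:len}, the steps of level $k$ have total length at most
$$
60\Lambda\delta_k+6E_k/q_{k-1}+8\delta_{k-1}.
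$$
Multiplying by $14q_k$, summing over $k$ and using~\eqref{eq:moat}, we obtain
$$
P_\sigma(z)\leq14\sum_{k=1}^K\bigl(60\Lambda q_k\delta_k+3E_k+4q_{k-1}\delta_{k-1}\bigr)\leq14\,(240\Lambda+19)\norm z .
$$
Since $\Lambda\geq1$, this is at most $4000\Lambda\norm z$.
\end{proof}

\begin{remark}
On the grid, Theorem~\ref{theo:main} and the snake ordering $\sigma$ of \S\ref{subsec:paths} give
$$
\frac{d^{1-1/p}}{4p}\leq\Gamma(M,S_d)\leq\Gamma(M,\{\sigma\})\leq2d^{1-1/p}.
$$
Passing from one table to $d!^2$ tables improves the gap by a factor of at most $8p$.
\end{remark}

\begin{remark}\label{rem:mass}
On the grid and for the uniform metric, take for $S$ the set of all bins, so that $w\equiv1$. Lemma~\ref{lem:lock}(ii) with $h=d^2$ turns~\eqref{eq:latency} into one explicit pair $r,c$ of mass $d^3+d-1$ on which every Northwestern table costs at least $(d-1)^2/4$. Choosing the orderings after seeing this pair, or averaging their tables, cannot help.
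\end{remark}

\begin{remark}
The lower bound $d^{1-1/p}/(4p)$ also holds for the squared Euclidean cost on the grid, which corresponds to Gaussian weights. This cost dominates the $\ell_1$ metric and agrees with it on neighbors. In the pair of Remark~\ref{rem:mass}, every bin holds enough mass to relay all of $z$ along shortest paths by moves between neighbors. The optimal cost is thus unchanged, and no table becomes cheaper.
\end{remark}

\section{Sampled Orderings on Binary Histograms}\label{sec:bin}
Between binary histograms some optimal plan is a bijection. Listing sources and targets in corresponding orders produces it, so $\Gamma_{01}(M,S_d)=1$. This is the most favorable setting for the Northwestern kernel, and the only question is how large $R$ must be. We give a bound for all metrics in Section~\ref{subsec:all} and sharpen it for grids in Section~\ref{subsec:grid}.

\subsection{Arbitrary Metrics}\label{subsec:all}
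\begin{theorem}\label{theo:bin}
For every metric $M$ and every nonempty $R\subseteq S_d$,
$$
\Gamma_{01}(M,R)\geq\frac{\Lambda(M)}{1100\log(2|R|)} .
$$
For the uniform metric this is tight up to a constant factor: for each integer $1\leq k\leq d$ there is a set $R$ with $|R|\leq2^k$ and $\Gamma_{01}(M,R)\leq2\lceil d/k\rceil$.
\end{theorem}

\begin{proof}
Let $k=\lceil4\log(2|R|)\rceil$, so that $k\leq6\log(2|R|)$ and $|R|^{-4/k}\geq1/e$. If $\Lambda\leq2k$, the claim follows from $\Gamma_{01}\geq1$. Otherwise take $S,L,\Delta,o,w$ as in the lower bound of Theorem~\ref{theo:main}. Each weight is at most $\Delta<L/(2k)$. We can therefore greedily form $k$ disjoint subsets of $S\setminus\{o\}$, each of weight between $L/(2k)$ and $L/k$. By Lemma~\ref{lem:bird}, every nonempty $A\subseteq S\setminus\{o\}$ satisfies
$$
w(A)\leq\mst(A\cup\{o\})\leq\mst(A)+\Delta .
$$
Lemma~\ref{lem:holes} below, with $\lambda=\Lambda/(2k)$, gives $\Gamma_{01}\geq\Lambda/(24e^2k)$. The first claim follows since $144e^2<1100$.

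For the second claim, split the bins into $k$ blocks of size at most $\lceil d/k\rceil$. For each set of blocks, put in $R$ one ordering that lists these blocks first. If $d_M(r,c)=j$, then $r$ and $c$ differ in at most $2j$ blocks. Under the ordering that lists those blocks first, the two words agree after their first $2j\lceil d/k\rceil$ positions.
\end{proof}

The lemma uses histograms that are full except for $k$ random holes. Two such histograms are close in $d_M$, but a given ordering aligns their words with only exponentially small probability.

\begin{lemma}\label{lem:holes}
Let $\lambda,\Delta>0$, and let $V$ be a disjoint union of sets of bins $V_1,\dots,V_k$ of diameter at most $\Delta$. Suppose $V$ carries positive weights such that $w(V_i)\geq\lambda\Delta$ for all $i$, and $w(A)\leq\mst(A)+\Delta$ for all nonempty $A\subseteq V$. Then
$$
\Gamma_{01}(M,R)\geq\frac{\lambda}{12e}\,|R|^{-4/k}.
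$$
\end{lemma}

\begin{proof}
Write $D=\Gamma_{01}(M,R)\geq1$. Form a random set $A$ by drawing one bin from each $V_i$, independently and with probability proportional to $w$. Let $c_A$ be the indicator of $V\setminus A$, and fix one histogram $r$ of this form. We always have $d_M(r,c_A)\leq k\Delta$, hence $n_R(r,c_A)\leq Dk\Delta$. Some fixed pair $\tau,\sigma\in R$ therefore satisfies $\cost_{\tau\sigma}(r,c_A)\leq Dk\Delta$ with probability at least $|R|^{-2}$. Let $A'$ be an independent copy of $A$. By the triangle inequality at each position of the words, the event
\begin{equation}\label{eq:event}
\cost_{\sigma\sigma}(c_A,c_{A'})\leq2Dk\Delta
\end{equation}
has probability at least $|R|^{-4}$. We now bound this probability from above.

Order $V$ by $\sigma$. The table in~\eqref{eq:event} is the increasing bijection $f:V\setminus A\to V\setminus A'$. Let $U$ be the complement in $V$ of the set of fixed points of $f$, so that $U\supseteq A\cup A'$. An increasing injection has no cycles other than fixed points. The arcs $v\to f(v)$ thus split $U$ into $k$ paths, possibly of length zero, which end at the bins of $A$. Their total length is the cost of the table. Applying the hypothesis on $w$ to each path, we see that~\eqref{eq:event} implies
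$$
w(U)\leq2Dk\Delta+k\Delta\leq3Dk\Delta .
$$

Represent the bins of $V$, in the order $\sigma$, by consecutive intervals of lengths $w_v$ that fill $[0,w(V))$. We can generate $A$ by drawing, for each $i$, a uniform point $\xi_i$ in the union of the intervals of $V_i$. For $t\in[0,w(V))$ let $\eta(t)=\#\{i:\xi_i\leq t\}$, and for $0\leq j<k$ let $g_j$ be the length of $\{\eta=j\}$. Define $\eta'$ and $g'$ from $A'$ in the same way.

A fixed point of $f$ lies outside $A\cup A'$ and is preceded by equally many bins of $A$ and of $A'$. Hence $\eta=\eta'$ on its interval, and~\eqref{eq:event} implies
$$
\sum_{j=0}^{k-1}|g_j-g'_j|\leq2\,|\{\eta\neq\eta'\}|\leq 2w(U)\leq6Dk\Delta .
$$
The $\xi_i$ have disjoint supports, so their increasing rearrangement has density at most $(\lambda\Delta)^{-k}$ on $\RR^k$. The vector $g$ of successive differences is its image under a linear map of determinant one, and obeys the same bound. An $\ell_1$ ball of radius $s$ in $\RR^k$ has volume $(2s)^k/k!$. Conditioning on $g'$, we get
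$$
|R|^{-4}\leq\frac{(12Dk\Delta)^k}{k!\,(\lambda\Delta)^k}\leq\Bigl(\frac{12eD}{\lambda}\Bigr)^k,
$$
which is the claim.
\end{proof}

\subsection{Grids}\label{subsec:grid}
\begin{theorem}\label{theo:grid}
For each $p\geq2$ there are constants $\alpha_p,\beta_p>0$ such that the following hold on the grid $\{1,\dots,n\}^p$.
\begin{enumerate}
\item[(i)] Every nonempty $R$ satisfies $\Gamma_{01}(M,R)\geq\alpha_p\bigl(d/\log(2|R|)\bigr)^{1-1/p}$.
\item[(ii)] For each integer $1\leq\ell\leq n$ there is a set $R$ with
$$
\Gamma_{01}(M,R)\leq(4p+7)\,\ell^{p-1}\quad\text{and}\quad\log|R|\leq\beta_p\,d\,\ell^{-p}\log(2\ell).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $k=\lceil4\log(2|R|)\rceil$. If $k>d$, the claim follows from $\Gamma_{01}\geq1$. Otherwise the grid contains $k$ disjoint cubes with
$$
\ell=\bigl\lfloor n/\lceil k^{1/p}\rceil\bigr\rfloor\geq n/(4k^{1/p})
$$
points on each side. Every nonempty set of bins satisfies $|A|\leq\mst(A)+1$. Lemma~\ref{lem:holes} applies to these cubes with $w\equiv1$, $\Delta=p\ell$ and $\lambda=\ell^{p-1}/p$, and gives $\Gamma_{01}\geq\ell^{p-1}/(12e^2p)$.

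(ii) We construct an ordering for each pair of binary histograms, and then count the orderings used. Let $z=r-c$ and fix an optimal matching between $z^+$ and $z^-$. For a shift $\theta\in\{0,\dots,\ell-1\}$, cut every coordinate between $a$ and $a+1$ whenever $a\equiv\theta\pmod\ell$. This gives at most $k=\lfloor(3n/\ell)^p\rfloor$ boxes. A matched pair $i,j$ is separated for at most $m_{ij}$ shifts. We choose a shift that separates $s\leq\norm z/\ell$ pairs, and note that $\sum_B|z(B)|\leq2s$.

Fix a snake in each box $B$. Let $v_B$ be its first bin, and let $F_B(t)$ be the sum of $z$ over its first $t$ bins. A pair inside one box contributes at most $2\ell^{p-1}m_{ij}$ to $\sum_{B,t}|F_B(t)|$, and a separated pair at most $2\ell^p$. Thus
$$
\sum_{B,t}|F_B(t)|\leq4\ell^{p-1}\norm z .
$$
The vector $\bar z=\sum_Bz(B)\be_{v_B}$ satisfies $\norm{\bar z}\leq\norm z+2p\ell s\leq(2p+1)\norm z$. Choose an integral optimal plan $Y$ from $\bar z^+$ to $\bar z^-$ supported on a forest, by a rule that depends only on $\bar z$. Its total mass is at most $s$.

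Suppose $z(B)>0$, and let $y_1,\dots,y_j$ be the positive entries in row $v_B$ of $Y$. Since $F_B$ changes by at most one at each bin, it takes each of the values $y_1,\,y_1+y_2,\dots,\,y_1+\dots+y_{j-1}$. Cut the snake where each is first reached. This gives $j$ segments on which $z$ sums to $y_1,\dots,y_j$. Treat the boxes with $z(B)<0$ symmetrically, using columns. Each positive entry $y$ of $Y$ now has a segment of sum $y$ and a segment of sum $-y$, which we list one after the other. Concatenate these pairs and the snakes of the boxes with $z(B)=0$, in a fixed order, to obtain $\sigma$.

A step inside a segment of $B$, or inside an uncut snake, has length one and load at most $|F_B(t)|+|z(B)|$. These steps cost at most $4\ell^{p-1}\norm z+2s\ell^p\leq6\ell^{p-1}\norm z$ in total. The step between paired segments of $B$ and $B'$ has load $y_{v_Bv_{B'}}$ and length at most $m_{v_Bv_{B'}}+2p\ell$. These steps cost at most $\norm{\bar z}+2p\ell s\leq(4p+1)\norm z$. All other steps have load zero. By Lemma~\ref{lem:lock}(i),
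$$
\cost_{\sigma\sigma}(r,c)\leq P_\sigma(z)\leq(4p+7)\,\ell^{p-1}d_M(r,c).
$$
The ordering $\sigma$ is determined by $\theta$, the integers $z(B)$ and the positions of fewer than $2k$ cuts. At most $\ell\,(2\ell^p+1)^k\ell^{2pk}$ orderings can therefore occur, and we let $R$ consist of them.
\end{proof}

\begin{remark}
For binary square images with $d$ pixels and $15\leq D\leq\sqrt d$, a gap of $D$ requires $\log(2|R|)=\Omega(d/D^2)$ and can be achieved with $\log|R|=O(d\log D/D^2)$. A Northwestern kernel with polynomially many terms has gap $\Omega(\sqrt{d/\log d})$ on such images, while one snake already has gap at most $2\sqrt d$.
\end{remark}

\section{Conclusion and Future Work}
The worst-case accuracy of Northwestern tables is governed by one parameter of the ground metric, $\Lambda(M)$. They approximate the transportation distance within a constant factor exactly when every set of bins has a spanning tree of length comparable to its diameter. Restricting to binary histograms removes this obstacle, but a sample of polynomial size then gains at most a logarithmic factor. These results concern approximation of $d_M$ and do not rule out good predictive performance on particular data. We leave open the factor $\log(2\ell)$ in Theorem~\ref{theo:grid}, the best upper constant in Theorem~\ref{theo:main}, and the number of orderings needed to reach a gap $O(\Lambda(M))$ for a general metric.

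\section*{Appendix: Lemmas Used in the Proof of Theorem~\ref{theo:main}}

\begin{lemma}\label{lem:lock}
Let $\sigma,\sigma'\in S_d$.
\begin{enumerate}
\item[(i)] All histograms of equal mass satisfy $\cost_{\sigma\sigma}(r,c)\leq P_\sigma(r-c)$.
\item[(ii)] Let $z$ be integral with zero sum, let $W=\sum_iz_i^+$, and let $h\geq W$ be an integer. Put $r=h\ones+z^+$ and $c=h\ones+z^-$. Then $\cost_{\sigma\sigma}(r,c)=P_\sigma(z)$, and $\cost_{\sigma\sigma'}(r,c)\geq(h-W)\min_{i\neq j}m_{ij}$ if $\sigma\neq\sigma'$.
\end{enumerate}
Consequently $\Gamma(M,R)=\sup_z\min_{\sigma\in R}P_\sigma(z)/\norm z$, over nonzero real $z$ of zero sum.
\end{lemma}

\begin{proof}
Let $a_t$ and $b_t$ be the masses that $r$ and $c$ give to the first $t$ bins of $\sigma$. The letters $\rho_\sigma(u)$ and $\gamma_\sigma(u)$ lie on opposite sides of the $t$-th step exactly when $\min(a_t,b_t)<u\leq\max(a_t,b_t)$. The number of such positions $u$ is the load of that step. The triangle inequality along the path gives (i).

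In (ii), the first $t$ bins of any ordering have mass in $[th,th+W]$ under both $r$ and $c$. The ranges $(th,th+W]$ are disjoint, so each position crosses at most one step and equality holds in (i). Moreover, the positions in $((t-1)h+W,\,th]$ carry the letter $\sigma(t)$ in $\rho_\sigma$ and the letter $\sigma'(t)$ in $\gamma_{\sigma'}$. Choosing $t$ with $\sigma(t)\neq\sigma'(t)$ completes (ii).

For large $h$, (ii) gives $n_R(r,c)=\min_{\sigma\in R}P_\sigma(z)$, while $d_M(r,c)=\norm z$. Together with (i), this proves the formula with $z$ restricted to integral vectors. Homogeneity and continuity remove the restriction.
\end{proof}

The next lemma is due to~\citet{bird}.

\begin{lemma}\label{lem:bird}
Root a minimum spanning tree of $S$ at $o$, and let $w_v$ be the length of the edge from $v$ to its parent. Then $w(A)\leq\mst(A\cup\{o\})$ for all $A\subseteq S\setminus\{o\}$.
\end{lemma}

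\begin{proof}
A minimum spanning tree of $A\cup\{o\}$, together with the parent edges of all the other bins, connects $S$. Hence $\mst(S)\leq\mst(A\cup\{o\})+\mst(S)-w(A)$.
\end{proof}

\begin{lemma}\label{lem:sharp}
For the uniform metric, where $\Lambda=d-1$, we have $\Gamma(M,S_d)\leq(d+6)/4$.
\end{lemma}

\begin{proof}
Given $z$, take an optimal plan from $z^+$ to $z^-$ supported on a forest, and extend the forest to a spanning tree $H$. Since $P_\sigma$ is a norm, it suffices to find a random ordering in which the ends of each edge of $H$ are at most $(d+6)/4$ steps apart in expectation.

Choose a bin $o$ such that all components of $H-o$ have at most $d/2$ bins. Place the other $n=d-1$ bins around a circle, with each component consecutive and in uniformly random order. Open the circle at a uniformly random place, and insert $o$ in the middle of the resulting list.

The position of any $v\neq o$ is uniform, so its expected distance to $o$ is $\lfloor d^2/4\rfloor/(d-1)\leq(d+2)/4$. Two bins in a component of size $s\geq2$ are at a distance $g$ within that component, where $\mathbb E g=(s+1)/3$ and $\mathbb E g^2=s(s+1)/6$. Once the circle is opened, their expected distance is
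$$
\mathbb E\,\frac{2g(n-g)}{n}=\frac{(s+1)(2n-s)}{3n}\leq\frac{(n+3)(3n-1)}{12n}\leq\frac{d+2}{4},
$$
using $s\leq(n+1)/2$. Inserting $o$ adds at most one.
\end{proof}

The partitions come from the moat-growing method of~\citet{gw}, which we run with a decreasing threshold on traffic.

\begin{lemma}\label{lem:moat}
Let $z,X,\phi,q_k$ be as in the upper bound of Theorem~\ref{theo:main}. There are partitions $\Pcal_0,\dots,\Pcal_K$, each refining the next and starting from singletons, such that $\phi\leq q_k$ on $\Pcal_k$, $\phi=0$ on $\Pcal_K$, and~\eqref{eq:moat} holds.
\end{lemma}

\begin{proof}
We maintain a partition, initially into singletons, and numbers $y_T\geq0$ indexed by sets of bins, initially zero. They will always satisfy
\begin{equation}\label{eq:pack}
\sum_{T:\,|T\cap\{i,j\}|=1}y_T\leq m_{ij}\qquad\text{for all }i\neq j.
\end{equation}
Singletons have $\phi(\{i\})=|z_i|\leq q_0$. In phase $k=1,2,\dots$, as long as some current part $S$ has $\phi(S)>q_k$, raise $y_S$, possibly by zero, until~\eqref{eq:pack} is an equality for some $u\in S$ and $v\notin S$. Then merge $S$ with the part containing $v$. Let $\Pcal_k$ be the partition at the end of the phase, and let $Y_k$ be the total amount raised during it. We stop after a phase $K$ in which $q_K$ is smaller than every positive entry of $X$. The claims on traffic then hold, and~\eqref{eq:pack} gives
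$$
\sum_kq_kY_k\leq\sum_Ty_T\phi(T)\leq\sum_{i,j}x_{ij}m_{ij}=\norm z .
$$

Put $a_i=\sum_{T\ni i}y_T$. We claim that every current part $S$ satisfies
$$
m_{ij}+a_i+a_j\leq2\sum_{T\subseteq S}y_T\qquad\text{for all }i,j\in S,
$$
including $i=j$. This is true initially, and raising $y_S$ increases both sides equally. Suppose $S$ and $S'$ merge through the pair $u,v$. No set $T$ with $y_T>0$ contains both $u$ and $v$, so $m_{uv}=a_u+a_v$. For $i\in S$ and $j\in S'$ we get
$$
m_{ij}+a_i+a_j\leq(m_{iu}+a_i+a_u)+(m_{vj}+a_v+a_j),
$$
which proves the claim for $S\cup S'$. It follows that $\delta_k\leq2\sum_{l\leq k}Y_l$, and so
$$
\sum_kq_k\delta_k\leq2\sum_lY_l\sum_{k\geq l}q_k\leq4\sum_lq_lY_l\leq4\norm z ,
$$
as required.
\end{proof}

Our last tool is a vehicle routing estimate. Cutting a tour into pieces of equal mass and matching the pieces is the classical approach to routing unit items~\citep{anily,chalasani,ckr}. We need a version in which demands are unequal and each bin is visited once, and we include its proof.

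\begin{lemma}\label{lem:route}
Let $V$ be a set of bins, let $q>0$, and let $b\in\RR^V$ have zero sum and satisfy $|b_v|\leq q$. Then $V$ has an ordering of length at most $60\mst(V)+6\norm b/q$ in which all partial sums of $b$ lie in $[-3q,3q]$.
\end{lemma}

\begin{proof}
Let $\tau$ be a path through $V$ of length $\ell\leq2\mst(V)$, and let $W=\sum_vb_v^+$. If $W\leq q$, then $\tau$ is the required ordering. Assume $W>q$. We first build a short spanning tree $H$ on $V$ such that
\begin{equation}\label{eq:cut}
|b(T)|\leq3q\quad\text{whenever $T$ is one side of an edge of $H$,}
\end{equation}
and then turn it into an ordering.

\emph{Groups.} Let $n=\lfloor W/q\rfloor$ and $u=W/n\in[q,2q)$. Divide $[0,W)$ into cells $J_s=[(s-1)u,su)$ for $1\leq s\leq n$. Represent the bins with $b_v>0$, in the order $\tau$, by consecutive half-open intervals $I_v$ of lengths $b_v$ that fill $[0,W)$. Let the group $A_s$ consist of the bins whose interval starts in $J_s$, and call its first bin its \emph{hub}.

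The intervals have length at most $q\leq u$. Hence each group is nonempty and has mass at most $u+q\leq3q$, and every interval that meets $J_s$ belongs to a bin of $U_s=A_{s-1}\cup A_s$, where $A_0=\emptyset$. The sets $U_s$ with $s$ of a given parity span disjoint subpaths of $\tau$, so $\sum_s\diam(U_s)\leq2\ell$. Repeat the construction for the bins with $b_v<0$, using intervals of lengths $|b_v|$, to obtain groups $A'_t$ and sets $U'_t$.

\emph{Matching the cells.} Let $g_{st}$ be the least distance between $U_s$ and $U'_t$, and let $Y$ be an optimal plan from $b^+$ to $b^-$. The matrix
$$
\mu_{st}=\frac1u\sum_{b_v>0>b_{v'}}y_{vv'}\,\frac{|I_v\cap J_s|}{|I_v|}\,\frac{|I_{v'}\cap J_t|}{|I_{v'}|}
$$
is doubly stochastic and satisfies $\sum_{s,t}\mu_{st}g_{st}\leq\norm b/u$. A doubly stochastic matrix is an average of permutation matrices, so some permutation $\pi$ has $\sum_sg_{s\pi(s)}\leq\norm b/q$.

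Translating each $J_s$ onto $J_{\pi(s)}$ defines a plan from the positive groups to the negative groups. On either side the groups divide a cell into at most two intervals, so each $s$ contributes at most three pairs of groups to the support of this plan. The hubs of such a pair are within distance $g_{s\pi(s)}+\diam(U_s)+\diam(U'_{\pi(s)})$. The support, drawn between hubs, therefore has length at most $3(\norm b/q+4\ell)$.

\emph{The tree.} While the support contains a cycle, alternately add and subtract mass around it until an entry vanishes. This leaves a plan with the same margins, supported on a forest inside the original support. Its entries are at most $3q$ because its margins are. Attach to each hub the remaining bins of its group, as a path in the order $\tau$. This adds length at most $2\ell$.

We now have a forest on $V$, in which the bins with $b_v=0$ are isolated and $b$ sums to zero on every component. Removing an edge splits a component into two sides. On each of them, the absolute value of the sum of $b$ is an entry of the plan or the mass of part of a group, hence at most $3q$. Complete the forest to a spanning tree $H$ with edges of $\tau$. Since the components have zero sum, $H$ satisfies~\eqref{eq:cut}. Its length is at most $3\norm b/q+15\ell$.

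\emph{The ordering.} Let $Q=[-3q,3q]$. We use the one-dimensional case of Steinitz's rearrangement argument. Suppose that a starting value, finitely many increments and the resulting final value all lie in $Q$. Then the increments can be ordered so that every intermediate value lies in $Q$. Indeed, whenever possible, take an increment whose product with the current value is nonpositive. If there is none, the remaining increments move the value monotonically to its final position.

Root $H$. We order each rooted subtree recursively, given that the partial sums just before and just after it lie in $Q$. For the whole tree both are zero. The pieces of a subtree are its root and the subtrees of its children, and their sums lie in $Q$ by~\eqref{eq:cut} and $|b_v|\leq q$. Order the pieces by the preceding paragraph, and recurse into the children. All partial sums of the final ordering lie in $Q$.

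Every rooted subtree is consecutive in this ordering. Each edge of $H$ therefore lies on the tree paths of at most two steps, and the ordering has length at most
$$
2\,(3\norm b/q+15\ell)\leq6\norm b/q+60\mst(V),
$$
as claimed.
\end{proof}

\end{document}
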